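# Adjusting Probabilistic Classifiers: A Proof by Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract:** General adjustment replaces a classifier's predictions with the nearest ones that match a known class distribution. Heiser proved that its unbounded form lowers the expected loss by exactly the divergence travelled, and that its bounded form does at least as well. His proof uses Lagrange multipliers and the Karush-Kuhn-Tucker conditions. The standard short proof uses a first-order optimality condition and the three-point identity of Bregman divergences.

In this paper the whole theorem is read off from one pair of immediate inequalities, without differentiating the objective or expanding an identity. A trial point in front of the adjusted predictions gives the bound, by an argument adapted from maximum entropy theory. A trial point behind them gives the equality. The same proof applies directly to continuous proper scoring rules, including on the boundary of the simplex.

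**Keywords:** dataset shift, adjustment, proper scoring rules, Bregman divergence, Pythagorean theorem

## 1 Introduction

A probabilistic classifier gives each instance a vector of class probabilities. Suppose that one is trained to detect flu in summer and is then used in winter. Its average prediction may now be too low. If the winter rate of flu is known, the predictions can be moved until their average is right. This is called *adjustment*. But some predictions will be moved away from the truth, so why should the total loss go down?

For Brier score and log loss this was answered in [Kull and Flach, 2015]. "Dataset Shift and the Adjustment of Probabilistic Classifiers" [Heiser, 2018], later developed into [Heiser et al., 2019], answered it for all Bregman divergences with unbounded general adjustment (UGA) and bounded general adjustment (BGA). The main result is Theorem 22 of that thesis, which incorporates its Theorem 17.

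The result is an instance of the Pythagorean theorem for projections [Bregman, 1967, Csiszár, 1975]. The shortest earlier proof known to this author is the gradient argument found, for example, in "Probabilistic Coherence and Proper Scoring Rules" [Predd et al., 2009, Proposition 3]. Recent work on post-processing applies the theorem under an assumption of finite gradients [Kong et al., 2026], or obtains its equality case by Fenchel duality [Mohri et al., 2025].

The closest relatives of the present proof come from maximum entropy theory. There, minimax theorems are proved by mixing the optimum with a competitor, using linearity of expected loss, and passing to the limit [Topsøe, 1979, Grünwald and Dawid, 2004, Farnia and Tse, 2016]. That idea is theirs. The contribution here is to reduce it to a comparison that involves no calculation, and to use that comparison on both sides of the optimum, so that it settles UGA and BGA together.

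In Section 2, the three properties of divergence that are needed are checked. In Section 3, the theorem is proved and the proof is compared with earlier ones. In Section 4, it is applied to scoring rules directly. Section 5 concludes.

## 2 Divergence and Gain

As in the thesis, the prediction is the first argument of a divergence and the truth is the second.

**Definition 1** (Bregman Divergence). *Let $S\subseteq\mathbb R^k$ be convex, and let $\phi:S\to\mathbb R$ be strictly convex and differentiable on the relative interior $\operatorname{ri}(S)$. For $u\in\operatorname{ri}(S)$ and $v\in S$,*
$$d_\phi(u,v)=\phi(v)-\phi(u)-\langle v-u,\nabla\phi(u)\rangle .$$

Predictions for $n$ instances form a matrix with one row per instance. Write $U=\operatorname{ri}(S)^n$ and fix the original predictions $p\in U$. For $b\in U$ and $x\in S^n$, put
$$D(b,x)=\sum_{i=1}^n d_\phi(b_i,x_i),\qquad G_b(x)=D(p,x)-D(b,x).$$
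The *gain* $G_b(x)$ is the expected loss saved by predicting $b$ instead of $p$ when the truth is $x$.

**Proposition 2.** *The following hold.*

* **(A)** *$D(b,x)\ge0$ and $D(b,b)=0$.*
* **(B)** *$G_b(x)$ is affine in $x$.*
* **(C)** *If $a\in U$, $q\in S^n$ and $b=a+t(q-a)$, then $b\in U$ for small $|t|$, and $G_b(q)\to G_a(q)$ as $t\to0$.*

*Proof.* (A) says that a convex function lies above its tangent planes. (B) holds because the terms $\phi(x_i)$ cancel.

The first claim of (C) follows from the definition of relative interior. The second is the familiar continuity of the derivative of a convex function, included for completeness. The function $f(t)=\sum_i\phi(a_i+t(q_i-a_i))$ is convex and differentiable near $0$, and $D(b,q)=f(1)-f(t)-(1-t)f'(t)$. By convexity, $f'(t)$ lies between $f'(0)$ and $(f(2t)-f(t))/t$, and the latter tends to $f'(0)$. □

## 3 Adjusting Simplified

Section 3.1 states and proves the theorem. Section 3.2 compares the proof with the earlier ones.

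### 3.1 Both Adjusters at Once

**Definition 3** (General Adjustment [Heiser, 2018]). *For a class distribution $\pi$, let*
$$Q^*=\Big\{x\in S^n:\ \sum_{j=1}^k x_{i,j}=1\ \ \forall i,\quad \frac1n\sum_{i=1}^n x_{i,j}=\pi_j\ \ \forall j\Big\},$$
$$Q^\circ=\{x\in Q^*:\ x_{i,j}\ge0\ \ \forall i,j\}.$$
*The UGA predictions $a^*$ and the BGA predictions $a^\circ$ are the minimizers of $D(p,\cdot)$ over $Q^*$ and $Q^\circ$, respectively.*

Both sets are convex. The theorem uses $a^*$ and $a^\circ$ as first arguments of $D$, so its terms are defined only when these minimizers exist and lie in $U$. The thesis assumes this implicitly, and nothing further is assumed here.

**Theorem 4** ([Heiser, 2018], Theorems 17 and 22). *For every $q\in Q^\circ$,*
$$D(p,q)-D(a^\circ,q)\ \ge\ D(p,a^\circ)\ \ge\ D(p,a^*)\ =\ D(p,q)-D(a^*,q).$$
*The final equality holds for every $q\in Q^*$.*

*Proof.* The middle inequality holds because $Q^\circ\subseteq Q^*$.

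Let $(a,Q)$ be either $(a^\circ,Q^\circ)$ or $(a^*,Q^*)$, and let $q\in Q$. By (A) and the minimality of $a$, every $b\in Q\cap U$ satisfies
$$G_b(a)\ \le\ D(p,a)\ \le\ D(p,b)=G_b(b).\tag{1}$$
So the affine function $G_b$ is at most $D(p,a)$ at $a$, and at least $D(p,a)$ at $b$. On the line through these points, it therefore stays at least $D(p,a)$ beyond $b$, and at most $D(p,a)$ beyond $a$. Now take $b=a+t(q-a)$ with $|t|$ small.

*In front, $t>0$.* Here $b\in Q$ by convexity, and $q$ lies beyond $b$. Hence $G_b(q)\ge D(p,a)$. By (C), $G_a(q)\ge D(p,a)$ for both adjusters.

*Behind, $t<0$.* For UGA, $b$ is still in $Q$, since it lies in $U$ and satisfies the same linear equations as $a$ and $q$. Now $q$ lies beyond $a$. Hence $G_b(q)\le D(p,a)$. By (C), $G_a(q)\le D(p,a)$, which gives the equality. □

Table 1 shows the argument on a toy dataset with two instances and two classes. Only the positive class is displayed, with $d(u,v)=(u-v)^2$. As $b$ passes through $a^*$, its gain at $q$ passes through $D(p,a^*)=0.08$.

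| Position of $b$ | $b$ | $G_b(a^*)$ | $G_b(b)$ | $G_b(q)$ |
|---|---|---|---|---|
| behind $a^*$ | (0.6, 1.2) | 0.06 | 0.10 | −0.06 |
| at $a^*$ | (0.7, 1.1) | 0.08 | 0.08 | 0.08 |
| in front of $a^*$ | (0.8, 1.0) | 0.06 | 0.10 | 0.18 |

Table 1. Gains for $p=(0.5,0.9)$, $q=(1,0.8)$ and a positive rate of $0.9$.

### 3.2 Comparison with Earlier Proofs

The thesis derives two gradient formulas, then treats UGA with Lagrange multipliers and BGA with the Karush-Kuhn-Tucker conditions. The standard short proof avoids the multipliers. With $\Phi(x)=\sum_i\phi(x_i)$, it differentiates the objective at the minimizer to obtain
$$\langle\nabla\Phi(a)-\nabla\Phi(p),\,q-a\rangle\ge0 .$$
It then expands three divergences to identify this inner product with $D(p,q)-D(a,q)-D(p,a)$. To reach a scoring rule, it must first represent the rule by a convex function and prove that function differentiable [Predd et al., 2009, Proposition 2].

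The proof above replaces the optimality condition and the expansion by (1). It never mentions $\phi$, so it needs no representation theorem either. Its one analytic input is the continuity (C), which is evident from the formula for each divergence listed in the thesis.

The standard proof is itself only a few lines long. If the verification of (C) for a general $\phi$ is counted, the saving is in tools and calculation rather than length. When $\phi$ is given, that verification can also be skipped by using $G_a$ in place of $G_b$. For the same feasible points $b$, property (B) gives
$$0\le D(p,b)-D(p,a)=t\,\big(G_a(q)-D(p,a)\big)+D(a,b),$$
and $D(a,b)=o(t)$ by the definition of a gradient. Positive $t$ gives the bound, and for UGA negative $t$ gives the equality. This variant is the standard argument with its two gradient calculations cancelled against each other. The proof by comparison has the advantage of carrying over to the next section.

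## 4 Straight from the Scoring Rule

BGA can output probabilities equal to zero. For a loss defined only on the probability simplex $\Delta$, such outputs are not in $U$. Section 4.1 shows that the same proof covers them. Section 4.2 shows that continuity cannot be dropped.

### 4.1 Up to the Boundary

**Definition 5** (Continuous Proper Scoring Rule). *Let $\ell_1,\dots,\ell_k:\Delta\to[0,\infty]$ be continuous, and put $L(u,v)=\sum_jv_j\ell_j(u)$, with $0\cdot\infty=0$. The rule is proper if $L(v,v)\le L(u,v)$ for all $u,v\in\Delta$.*

Let $p\in\Delta^n$ have all losses $\ell_j(p_i)$ finite. Then $L(v,v)\le L(p_1,v)<\infty$, so
$$v_j>0\quad\Longrightarrow\quad \ell_j(v)<\infty.\tag{2}$$
Define $D$, $G$ and $Q^\circ$ as before, with $S=\Delta$ and $d(u,v)=L(u,v)-L(v,v)$.

**Theorem 6.** *For a continuous proper scoring rule and $p$ as above, $D(p,\cdot)$ has a minimizer on $Q^\circ$. Every minimizer $a$ and every $q\in Q^\circ$ satisfy*
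$$D(p,q)-D(a,q)\ge D(p,a).$$
*Equality holds if $q_{i,j}=0$ wherever $a_{i,j}=0$.*

*Proof.* By continuity and properness, $L(v,v)=\inf_{u\in\operatorname{ri}(\Delta)}L(u,v)$. By (2), this is an infimum of finite linear functions of $v$, so it is upper semicontinuous. Thus $D(p,\cdot)$ is lower semicontinuous. It attains its minimum on $Q^\circ$, which is compact and contains the matrix with all rows $\pi$.

Now follow the proof of Theorem 4. Property (A) is properness, and it gives (1). The gain is
$$G_b(x)=\sum_{i,j}x_{i,j}\big(\ell_j(p_i)-\ell_j(b_i)\big),$$
so continuity of the rule gives $G_b(q)\to G_a(q)$ in $[-\infty,\infty)$ as $b\to a$.

For $0<t<1$, the point $b=a+t(q-a)$ is in $Q^\circ$ and is positive wherever $a$ or $q$ is. By (2), $G_b$ is finite and affine on the segment containing these three points. The step "in front" gives the inequality. If $q$ vanishes wherever $a$ does, the same statements about $b$ hold for small $t<0$, and the step "behind" gives equality. □

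For log loss, the inequality makes $D(a,q)$ finite, which forces $q$ to vanish wherever $a$ does. So equality always holds, even when some $\pi_j=0$, in agreement with [Csiszár, 1975].

### 4.2 When the Rule Jumps

It was noted in [Predd et al., 2009] that the Pythagorean inequality needs differentiability of $\phi$ in general. The following example shows that, for a discontinuous rule, BGA can even increase the loss.

Take two classes, and predict the positive one when its probability $u$ is at least $1/2$. Charge the squared error plus $1$ for a wrong decision. This rule is strictly proper. Its divergence is $(u-v)^2$, plus $|2v-1|$ when exactly one of $u,v$ is at least $1/2$.

Let $p=(0.4,0.6)$ and let the positive rate be $0.7$. The points of $Q^\circ$ are $x=(s,1.4-s)$ for $0.4\le s\le1$, and
$$D(p,x)\ge(s-0.4)^2+(s-0.8)^2+\max(2s-1,0),$$
with equality at $s=1/2$. The right side is convex, with one-sided slopes $-0.4$ and $1.6$ there. Hence $a^\circ=(0.5,0.9)$. For $q=(0.4,1)$,
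$$D(a^\circ,q)=0.22>0.16=D(p,q).$$
The thesis's informal claim about all proper scoring rules therefore needs a regularity assumption, such as that in Definition 1 or Definition 5.

## 5 Conclusion

The guarantees for general adjustment follow from three facts: divergence is nonnegative, gain is affine in the truth, and gain is continuous in the prediction. A trial point in front of the adjusted predictions gains at least $D(p,a)$, and a feasible trial point behind them gains at most $D(p,a)$. UGA can be approached from both sides, so its gain is exact. The bounds may block the approach to BGA from behind, which is why its gain can be larger.
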